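# Sharp Asymptotics for Differentially Private Hypothesis Testing with E-values

Claude

*Autonomous unpublished manuscript*

## Abstract

How much evidence against a null $\mathbb P$ can an $\varepsilon$-differentially private e-value extract from $n$ samples of an alternative $\mathbb Q$? Jacobsen, Gonzalez, Brown, Fawaz and Ramdas identified the optimal growth rate $\mu$, locating the optimal e-power within $\log n+O(1)$ of $n\mu$. We determine it to within $o(1)$. When privacy forces the likelihood ratio to be clipped and there are no atoms at the clipping thresholds, the optimal e-power is
$$n\mu-\tfrac12\log(2\pi e\,nv)+\kappa+o(1).$$
Here $v$ is explicit, and $\kappa$ is the value of a one-dimensional noise design problem, which we solve for Bernoulli and Gaussian data. We also show that no single private e-process comes this close at all sample sizes. The smallest possible shortfall over the first $n$ steps has order $n^{1/3}$, and one algorithm attains this order at every stopping time.

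## 1 Introduction

In simple hypothesis testing, an analyst must judge whether $X=(X_1,\dots,X_n)$ was drawn from $\mathbb P^n$ or from $\mathbb Q^n$. An e-value reports the evidence as a nonnegative number, which can be multiplied across independent studies or thresholded to give a test [16]. When the records are sensitive, that number should also be differentially private [8].

**Definition 1.1.** A mechanism $\mathcal M$ is *$\varepsilon$-DP* if $\Pr[\mathcal M(x)\in I]\le e^\varepsilon\Pr[\mathcal M(x')\in I]$ for all events $I$ and all datasets $x,x'$ differing in one entry. Its output $E=\mathcal M(X)\ge0$ is an *$\varepsilon$-DP e-variable* if $\mathbb E^{\mathbb P}[E]\le1$. The *e-power* of $E$ is $\mathbb E^{\mathbb Q}[\log E]$.

Private e-values have been constructed by multiplying a non-private e-value by biased noise [6, 15], and optimized under local privacy [17]. The closest work is that of Jacobsen et al. [13]. Let $\Pi_n$ be the supremum of the e-power over $\varepsilon$-DP e-variables on $n$ samples. Equivalently, $\Pi_n$ is the supremum of $\mathrm{KL}(\mathcal M(\mathbb Q^n)\|\mathcal M(\mathbb P^n))$ over $\varepsilon$-DP mechanisms. Their main theorem is
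$$\frac{\Pi_n}{n}\to\mu:=\inf_{Q'}\big\{\mathrm{KL}(Q'\|\mathbb P)+\varepsilon\,\mathrm{TV}(Q',\mathbb Q)\big\},$$
which they prove through the bounds
$$n\mu-\log(n\mu)-O(1)\le\Pi_n\le n\mu. \tag{1}$$
The Bernoulli form of this rate appeared earlier in private bandits [2], and the clipped likelihood ratios behind it go back to [12, 4]. In the sequential setting, [13] gives an e-process with growth rate $\mu/\rho$ for any fixed $\rho>1$, after a burn-in of order $(\rho-1)^{-2}$ up to logarithms. Even with $\rho$ tuned to $n$, this guarantee falls short of $n\mu$ by about $\sqrt n$.

Our contributions are:

- An expansion of $\Pi_n$ with error $o(1)$, which shows that neither side of (1) is tight (Theorem 2.1). The converse applies to all private mechanisms.
- Closed forms for the constant term in the two extreme cases, which include Bernoulli and Gaussian data (Proposition 2.2).
- A proof that every private e-process falls behind $t\mu$ by $\Omega(n^{1/3})$ at some time $t\le n$ (Theorem 3.1).
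- A private e-process whose shortfall is $O((\mathbb E\tau)^{1/3})$ at every stopping time $\tau$, with no burn-in (Algorithm 1, Theorem 3.3).

The optimal noise laws in Proposition 2.2 are the geometric law of [10] and a staircase law of the kind introduced in [9]. For binary data, Awan and Slavković [1] already showed that geometric noise yields uniformly most powerful private tests, which gives another route to that special case.

### Preliminaries and Notation

We take the following construction from [13]. Let $p,q$ be the densities of $\mathbb P,\mathbb Q$ with respect to $\mathbb P+\mathbb Q$, with $p+q=1$ everywhere. By continuity, there is $c_1>0$ such that, with $c_2=e^\varepsilon c_1$,
$$E^*=\min\{c_2,\max\{c_1,q/p\}\}\quad\text{satisfies}\quad\mathbb E^{\mathbb P}[E^*]=1.$$
Write $s=\log E^*$, $s_i=\log c_i$ and $S_n=\sum_{i\le n}s(X_i)$. Then $\mu=\mathbb E^{\mathbb Q}[s]$ by [13, Theorems 2.2 and 2.3]. Define
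$$d\widetilde Q=E^*d\mathbb P,\qquad A=\{q<c_1p\},\qquad B=\{q>c_2p\},\qquad M=(A\cup B)^c.$$
Thus $\widetilde Q\ge\mathbb Q$ on $A$, $\widetilde Q\le\mathbb Q$ on $B$, and $\widetilde Q=\mathbb Q$ on $M$.

We say that *clipping is active* if $\mathbb Q(A)>0$. This forces $\mathbb Q(B)>0$. It holds whenever $\mathbb P\ll\mathbb Q$ and $q/p$ is not essentially confined to an interval $[c,e^\varepsilon c]$. We say there are *no ties* if $\mathbb Q(q=c_1p)=\mathbb Q(q=c_2p)=0$.

Unmarked probabilities and expectations are under $\mathbb Q$ and include the mechanism's randomness. Limits are taken with $\mathbb P,\mathbb Q,\varepsilon$ fixed. Appendix A states the standard facts we use, and Appendix B contains two deferred proofs.

## 2 Batch Setting

### 2.1 Characterization of the Optimal E-power

Suppose clipping is active, and put
$$v=\frac{\mathbb Q(A)\,\mathbb Q(B)}{\mathbb Q(A)+\mathbb Q(B)},\qquad\bar v=\frac{\mathbb Q(s=s_1)\,\mathbb Q(s=s_2)}{\mathbb Q(s=s_1)+\mathbb Q(s=s_2)}.$$
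Then $\bar v\ge v>0$, with $\bar v=v$ when there are no ties.

Let $\Sigma$ be the support of the law of $s$ under $\mathbb Q$, and let $D=\Sigma-\Sigma$. Then $\{0,\pm\varepsilon\}\subseteq D\subseteq[-\varepsilon,\varepsilon]$. The set $\{s\notin\Sigma\}$ is null for both hypotheses, so we redefine $p=1$, $q=0$ there and assume that $s$ takes values in $\Sigma$.

**Definition 2.1.** A real random variable $Z$ is *admissible* if

- **(N1)** $\Pr(Z\in I)\le e^\varepsilon\Pr(Z+d\in I)$ for every $d\in D$ and Borel set $I$;
- **(N2)** $\mathbb E[e^Z\mathbf 1\{t<Z\le t+\varepsilon\}]\le1$ for every $t\in\mathbb R$.

Let $\kappa$ be the supremum of $\mathbb E Z$ over admissible $Z$.

Condition (N1) makes $S_n+Z$ private. Condition (N2) replaces the usual requirement $\mathbb Ee^Z\le1$, which no noise satisfying (N1) can meet.

**Theorem 2.1.** *If clipping is active, then*
$$n\mu-\tfrac12\log(2\pi en\bar v)+\kappa-o(1)\;\le\;\Pi_n\;\le\;n\mu-\tfrac12\log(2\pi env)+\kappa+o(1).$$
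*In particular, $\Pi_n=n\mu-\frac12\log n+O(1)$. If there are also no ties, then*
$$\Pi_n=n\mu-\tfrac12\log(2\pi e\,nv)+\kappa+o(1).$$

**Proposition 2.2.** *We always have $\kappa_-\le\kappa\le\kappa_+$, where*
$$\kappa_-=\log\frac2{1-e^{-\varepsilon}}+\frac\varepsilon{e^\varepsilon-1}-1,\qquad\kappa_+=\log\coth\frac\varepsilon2.$$
*Moreover, $\kappa=\kappa_-$ if $D=[-\varepsilon,\varepsilon]$, and $\kappa=\kappa_+$ if $D=\{0,\pm\varepsilon\}$.*

The proof is in Appendix B.2. Two distinct Gaussians with a common variance have active clipping, no ties and $\kappa=\kappa_-$, for every $\varepsilon$. Two Bernoulli laws with means in $(0,1)$ and log odds ratio larger than $\varepsilon$ have active clipping, no ties and $\kappa=\kappa_+$. At $\varepsilon=1$, the two constants are about $0.734$ and $0.772$.

Some hypothesis is needed in Theorem 2.1. If $\log(q/p)$ has range shorter than $\varepsilon$, the biased Laplace mechanism of [6] loses only $O(1)$.

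### 2.2 Isolating a Binomial Count

Both of our converses rest on two lemmas. The first recasts the coupling argument of [13] as a constraint on the e-variable itself.

**Lemma 2.3.** *Let $R$ be a distribution with $R\le\widetilde Q$ on $A$, $R=\widetilde Q$ on $M$ and $R\ge\widetilde Q$ on $B$, such as $R=\mathbb Q$. Every $\varepsilon$-DP e-variable satisfies $\mathbb E^{R}[Ee^{-S_n}]\le1$.*

*Proof.* Let $h(x)=\mathbb E[E\mid X=x]\,e^{-S_n(x)}$, so that $\mathbb E^{\widetilde Q}[h]=\mathbb E^{\mathbb P}[E]\le1$. Moving one coordinate from $A$ to $B$ multiplies the first factor of $h$ by at most $e^\varepsilon$, and the second by exactly $e^{-\varepsilon}$. So such moves cannot increase $h$. The coordinatewise maximal coupling turns a sample from $\widetilde Q^n$ into one from $R^n$ using only these moves. ∎

For $\delta\ge0$, define
$$A_\delta=\{(1+\delta)q<c_1p\},\qquad B_\delta=\{q>(1+\delta)c_2p\}.$$
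Take $\delta$ small enough that both sets have positive $\mathbb Q$-mass. Let $\rho=\mathbb Q(A_\delta\cup B_\delta)$, $\theta=\mathbb Q(B_\delta)/\rho$ and $v_\delta=\rho\theta(1-\theta)$. Then $v_\delta\to v_0=v$ as $\delta\downarrow0$.

Let $U$ be the dataset with every entry in $A_\delta\cup B_\delta$ replaced by a star. Split the indices into blocks. Block $j$ contains $N_j$ stars, of which $K_j$ hide a point of $B_\delta$. Given $U$, the $K_j$ are independent and $K_j\sim\mathrm{Bin}(N_j,\theta)$. We write $\beta_N$ for the mass function of $\mathrm{Bin}(N,\theta)$. With $|K|=\sum_jK_j$,
$$S_n=S_U+\varepsilon|K|,$$
where $S_U$ depends only on $U$.

**Lemma 2.4.**

(a) *Let $\Lambda_{u,k}$ be the law of the output of an $\varepsilon$-DP mechanism given $U=u$ and $K=k$. The measure $e^{-\varepsilon|k|}\Lambda_{u,k}$ is nonincreasing in each $k_j$.*

(b) *For a block of length $m\to\infty$, the conditional entropy satisfies $H(K_j\mid U)=\frac12\log(2\pi emv_\delta)+o(1)$.*

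*Proof.* For (a), sample the data given $(u,k)$. Choose uniformly a coordinate of block $j$ that lies in $A_\delta$, and redraw it from $\mathbb Q(\cdot\mid B_\delta)$. The result is a neighboring dataset with the correct conditional law for $k_j+1$. Now apply privacy.

For (b), use Fact A.3 together with $N_j\sim\mathrm{Bin}(m,\rho)$. Values of $N_j$ far from $m\rho$ have exponentially small probability and entropy at most $\log(m+1)$. ∎

### 2.3 Bounding the Optimal E-power

The idea is to extract an admissible noise variable from any sequence of good mechanisms.

**Theorem 2.5.** *If clipping is active, then $\Pi_n\le n\mu-\frac12\log(2\pi env)+\kappa+o(1)$.*

*Proof.* Fix a small $\delta>0$ and use a single block, with counts $N$ and $K$. It suffices to show that
$$\ell:=\limsup_n\big[\Pi_n-n\mu+\tfrac12\log(2\pi env_\delta)\big]\le\kappa,$$
since we may then let $\delta\downarrow0$. Assume $\ell>-\infty$.

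Lemma 2.3 and Jensen's inequality give $\Pi_n\le n\mu$. Choose $E_n=\mathcal M_n(X)$ with e-power at least $\Pi_n-1/n$, and set
$$\Gamma(X)=S_n+\log\beta_N(K),\qquad Z_n=\log E_n-\Gamma(X).$$
By Lemma 2.4(b), $\mathbb EZ_n\to\ell$ along a subsequence, to which we restrict attention.

Call $(N,K)$ *typical* if $|N-n\rho|\le n^{2/3}$ and $|K-N\theta|\le n^{2/3}$. This event, $\mathcal T$, fails with probability at most $4e^{-2n^{1/3}}$. We have
$$\frac{\beta_N(k+1)}{\beta_N(k)}=\frac{(N-k)\theta}{(k+1)(1-\theta)},\qquad\frac{\beta_{N+1}(k)}{\beta_N(k)}=\frac{(N+1)(1-\theta)}{N+1-k}.$$
So on $\mathcal T$, changing each of $N$ and $K$ by at most one changes $\log\beta_N(K)$ by $O(n^{-1/3})$.

**Step 1: a window bound.** Fix $\varepsilon'<\varepsilon$. We claim that, uniformly over intervals $I$ of length at most $\varepsilon'$,
$$\mathbb E\big[e^{Z_n}\mathbf 1\{Z_n\in I\}\mathbf 1_{\mathcal T}\big]\le1+o(1). \tag{2}$$
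Let $R=\mathbb Q+\gamma\,[\mathbb Q(\cdot\mid A_\delta)-\mathbb Q(\cdot\mid B_\delta)]$. Because $\delta>0$, Lemma 2.3 applies to $R$ for small $\gamma>0$. Passing from $\mathbb Q^n$ to $R^n$ preserves the law of $U$ and the law of the data given $(U,K)$. It replaces $\theta$ by $\theta'=\theta-\gamma/\rho$.

Let $\Lambda_{u,k}$ denote the conditional law of $E_n$, and define
$$k_0=\lfloor N(\theta+\theta')/2\rfloor,\qquad h(u)=e^{-S_u-\varepsilon k_0}\int y\,\Lambda_{u,k_0}(dy).$$
Lemmas 2.3 and 2.4(a) give $\mathbb E[h(U)\,R^n(K\le k_0\mid U)]\le1$. The conditional probability tends to one uniformly over typical $N$. Hence $\mathbb E[h(U)\mathbf 1\{N\text{ typical}\}]\le1+o(1)$.

Given $U=u$ with $N$ typical, the conditional expectation of the variable in (2) is
$$\sum_{k\text{ typical}}\int y\,e^{-S_u-\varepsilon k}\,\mathbf 1\{\log y-S_u-\varepsilon k-\log\beta_N(k)\in I\}\,\Lambda_{u,k}(dy).$$
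For large $n$, every typical $k$ exceeds $k_0$. By Lemma 2.4(a), we may therefore replace $e^{-\varepsilon k}\Lambda_{u,k}$ by the larger measure $e^{-\varepsilon k_0}\Lambda_{u,k_0}$. On the typical range, the increments of $\varepsilon k+\log\beta_N(k)$ exceed $\varepsilon'$, so for each $y$ at most one indicator is nonzero. The sum is thus at most $h(u)$, which proves (2).

**Step 2: passing to a limit.** Summing (2) over intervals of length $\varepsilon/2$ gives $\Pr(Z_n>t,\mathcal T)\le Ce^{-t}$ for all $t$, with $C$ independent of $n$.

Group privacy gives $\mathbb E[E_n\mid X=x]\le e^{n\varepsilon}$ for every $x$, and $|\Gamma|=O(n)$. So $\mathbb E[(Z_n)_+\mid X]=O(n)$, and the contribution of $\mathcal T^c$ to $\mathbb E(Z_n)_+$ vanishes. The positive parts $(Z_n)_+$ are therefore uniformly integrable.

Since $\mathbb EZ_n$ is bounded below, $\mathbb E|Z_n|$ is bounded. A further subsequence converges in law to some $Z$, and Fatou's lemma applied to the negative parts gives $\mathbb EZ\ge\ell$.

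By (2) and the portmanteau theorem, $\mathbb E[e^Z\mathbf 1\{Z\in I\}]\le1$ for every open interval $I$ of length less than $\varepsilon$. Taking $I=(t+2\eta,t+\varepsilon+\eta)$ and letting $\eta\downarrow0$ proves (N2).

**Step 3: the limit is private.** Let $d=\sigma'-\sigma''$ with $\sigma',\sigma''\in\Sigma$, and let $\eta>0$. The sets $C'=\{|s-\sigma'|<\eta\}$ and $C''=\{|s-\sigma''|<\eta\}$ have positive $\mathbb Q$-mass.

Draw $X\sim\mathbb Q^n$ and a uniform index $i$. Form $X'$ and $X''$ by redrawing $X_i$ from $\mathbb Q(\cdot\mid C')$ and $\mathbb Q(\cdot\mid C'')$, respectively. The law of $X'$ has density $\#\{j:x_j\in C'\}/(n\mathbb Q(C'))$ relative to $\mathbb Q^n$. It is therefore within $O(n^{-1/2})$ of $\mathbb Q^n$ in total variation, and the same holds for $X''$.

The two datasets are neighbors, so for every bounded Lipschitz $f\ge0$,
$$\mathbb Ef\big(\log\mathcal M_n(X')-\Gamma(X')\big)\le e^\varepsilon\,\mathbb Ef\big(\log\mathcal M_n(X'')-\Gamma(X')\big).$$
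With probability tending to one, $|\Gamma(X')-\Gamma(X'')-d|\le2\eta+o(1)$. Letting $n\to\infty$ and then $\eta\downarrow0$ gives $\mathbb Ef(Z)\le e^\varepsilon\,\mathbb Ef(Z-d)$. Since $D=-D$, this is (N1).

Thus $Z$ is admissible, and $\ell\le\mathbb EZ\le\kappa$. ∎

### 2.4 Matching the Optimal E-power

The construction in [13] shrinks the test statistic until the noise has a finite exponential moment. We leave the statistic unchanged and instead multiply by a probability density evaluated at the noisy output. The simplest version already has the right coefficient of $\log n$.

**Proposition 2.6.** *For all $\mathbb P,\mathbb Q,\varepsilon$ and $n$,*
$$\Pi_n\ge n\mu-\tfrac12\log\Big(\tfrac{\pi e}2\big(n\operatorname{Var}^{\mathbb Q}(s)+2\big)\Big).$$

*Proof.* The variable $Y=S_n+\mathrm{Lap}(1)$ is $\varepsilon$-DP. Let $\varphi$ be the Gaussian density with the mean and variance of $Y$ under $\mathbb Q$, and put $E=2e^Y\varphi(Y)$. Then
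$$\mathbb E^{\mathbb P}[E]=\mathbb E^{\widetilde Q}\int e^{z-|z|}\varphi(S_n+z)\,dz\le1.$$
Computing $\mathbb E\log E$ gives the stated bound. ∎

To reach the exact constant, we must optimize the noise and reduce $\operatorname{Var}^{\mathbb Q}(s)$ to $\varepsilon^2\bar v$. Records whose score lies strictly between $s_1$ and $s_2$ need not use their whole privacy budget. We spend the remainder on a second statistic that cancels their contribution to the variance. The next lemma, proved in Appendix B.1, ensures that some budget remains.

**Lemma 2.7.** *For every $\eta>0$, there is an admissible $Z$ with $\mathbb EZ\ge\kappa-\eta$ whose density $g$ is positive and has the following properties.*

1. *$g(z+d)\le e^\varepsilon g(z)$ for all $z\in\mathbb R$ and $d\in D$.*
2. *For each $\delta>0$, there is $\gamma>0$ such that $g(z+d)\le e^{\varepsilon-\gamma}g(z)$ for all $z\in\mathbb R$ and all $d\in D$ with $|d|\le\varepsilon-\delta$.*

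**Theorem 2.8.** *If clipping is active, then $\Pi_n\ge n\mu-\frac12\log(2\pi en\bar v)+\kappa-o(1)$.*

*Proof.* Fix small $\eta,\delta>0$, and take $Z$ and $\gamma$ from Lemma 2.7. Put
$$\bar s=\mathbb E\big[s\mid s\in\{s_1,s_2\}\big],\qquad\xi(x)=(s(x)-\bar s)\,\mathbf 1\{s_1+\delta\le s(x)\le s_2-\delta\}.$$
By bounded convergence, $\sigma_\delta^2:=\operatorname{Var}^{\mathbb Q}(s-\xi)\to\varepsilon^2\bar v$ as $\delta\downarrow0$. Using independent noise, release
$$Y=S_n+Z,\qquad Y'=\sum_{i\le n}\xi(X_i)+\mathrm{Lap}(\varepsilon/\gamma).$$

**Privacy.** Replace a record $x$ by $x'$. If $\xi(x)=\xi(x')$, only $Y$ is affected, and the privacy loss is at most $\varepsilon$. Otherwise $|s(x)-s(x')|\le\varepsilon-\delta$ and $|\xi(x)-\xi(x')|\le\varepsilon$, so the loss is at most $(\varepsilon-\gamma)+\gamma$.

**Validity.** Let $\varphi$ be the mixture of the $\mathcal N(0,\sigma_\delta^2)$ and $\mathrm{Lap}(1)$ densities, with weights $1-\eta$ and $\eta$. Define
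$$\varphi_n(y)=\frac1{\sqrt n}\,\varphi\Big(\frac{y-n\mathbb E[s-\xi]}{\sqrt n}\Big),\qquad C_n=\frac1\varepsilon+2\|\varphi_n\|_\infty,\qquad E=\frac{e^Y\varphi_n(Y-Y')}{C_n}.$$
Changing measure gives $C_n\mathbb E^{\mathbb P}[E]=\mathbb E^{\widetilde Q}[e^Z\varphi_n(S_n-Y'+Z)]$.

Condition on $(X,Y')$ and apply (N2) on each interval $(j\varepsilon,(j+1)\varepsilon]$. The conditional expectation is at most the sum of the suprema of a translate of $\varphi_n$ over these intervals. Each supremum is at most the average over the interval plus the variation on it. Since $\varphi_n$ is unimodal, its total variation is $2\|\varphi_n\|_\infty$, so the sum is at most $C_n$. Hence $E$ is an e-variable.

**E-power.** The variables $(Y-Y'-n\mathbb E[s-\xi])/\sqrt n$ are uniformly integrable and converge in law to $\mathcal N(0,\sigma_\delta^2)$. The function $\log\varphi$ is continuous and grows at most linearly in absolute value. Since $C_n\to1/\varepsilon$, we obtain
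$$\mathbb E\log E\ge n\mu+\kappa-\eta+\log(1-\eta)-\tfrac12\log\big(2\pi en\sigma_\delta^2/\varepsilon^2\big)-o(1).$$
Finally, let $\eta$ and $\delta$ tend to zero. ∎

Theorems 2.5 and 2.8 together prove Theorem 2.1.

## 3 Sequential Setting

Following [13], a sequential mechanism releases $o_1,o_2,\dots$, where $o_t$ depends only on $X_{1:t}$ and internal randomness. The whole output sequence must be $\varepsilon$-DP. An *$\varepsilon$-DP e-process* is a sequence of nonnegative functions $E_t$ of $o_{1:t}$ that is dominated by a test supermartingale under $\mathbb P$. Here a test supermartingale is a nonnegative supermartingale, in the output filtration, with initial mean at most one.

### 3.1 Measuring the Shortfall

We study the *shortfall* $t\mu-\mathbb E\log E_t$. Without privacy, the likelihood ratio process is optimal at all times at once. Under privacy, Theorem 2.1 suggests that one might hope for a logarithmic shortfall at all times.

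The following heuristic explains why this fails. A process with shortfall $\Delta$ must follow the random walk $S_t$ to accuracy $\Delta$. Doing so for $n$ steps reveals about $n/\Delta^2$ nats, as in the rate–distortion theory of Brownian motion [3, 11]. Under privacy, the information revealed is itself deducted from the e-power. Balancing $\Delta$ against $n/\Delta^2$ gives $\Delta=n^{1/3}$.

### 3.2 Lower Bound on the Shortfall

**Theorem 3.1.** *If clipping is active, there is $c=c(\mathbb P,\mathbb Q,\varepsilon)>0$ such that, for all sufficiently large $n$, every $\varepsilon$-DP e-process satisfies*
$$\max_{t\le n}\,\big(t\mu-\mathbb E\log E_t\big)\ge c\,n^{1/3}.$$

*Proof.* Let $\Delta$ be the larger of $1$ and the left side, and assume it is finite. Put $G_t=\log E_t-S_t$. Lemma 2.3 gives $\mathbb Ee^{G_t}\le1$. Since $z_+\le e^{z-1}$,
$$\mathbb E|G_t|=2\mathbb E(G_t)_+-\mathbb EG_t\le2\Delta\qquad(t\le n). \tag{3}$$

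Apply Section 2.2 with $\delta=0$ to $J=\lfloor n/m\rfloor$ consecutive blocks of length $m\le n$. Take the output to be $Y=(E_m,E_{2m},\dots,E_{Jm})$.

Given $U$, let $\beta(k)$ be the mass function of $K$, and let $F(k)=\prod_j\Pr(K_j\le k_j\mid U)$. By Lemma 2.4(a), for every $k$ in the support of $\beta$,
$$F(k)\,e^{-\varepsilon|k|}\Lambda_{u,k}\le\bar\Lambda_u:=\sum_{k'}\beta(k')\,e^{-\varepsilon|k'|}\Lambda_{u,k'}. \tag{4}$$

Each $G_{jm}$ is a function of $(U,Y)$ minus $\varepsilon(K_1+\dots+K_j)$. We may therefore define a function of $(u,k,y)$ by
$$\chi=\prod_{j=1}^J\frac{e^{-|G_{jm}|/\Delta}}{2+2\Delta/\varepsilon}.$$
Summing two-sided geometric series over $k_J,k_{J-1},\dots,k_1$ in turn gives $\sum_k\chi(u,k,y)\le1$. Combining this with (4),
$$\mathbb E\Big[e^{G_{Jm}}\frac{F(K)\,\chi}{\beta(K)}\Big]\le\mathbb E\Big[e^{-S_U}\int y_J\,\bar\Lambda_U(dy)\Big]=\mathbb Ee^{G_{Jm}}\le1.$$

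Each factor of $F(K)$ stochastically dominates a uniform variable, so $\mathbb E\log F(K)\ge-J$. Jensen's inequality, (3) and Lemma 2.4(b) now give
$$\Delta\ge-\mathbb EG_{Jm}\ge J\big[H(K_1\mid U)-3-\log(2+2\Delta/\varepsilon)\big]\ge J\big[\tfrac12\log m-\log\Delta-C\big],$$
where $C\ge0$ depends only on $\mathbb P,\mathbb Q,\varepsilon$.

Choose $m=\lceil e^{2C+2}\Delta^2\rceil$. Then $\Delta\ge\lfloor n/m\rfloor$, an inequality that also holds trivially if $m>n$. Hence $n\le2\Delta m=O(\Delta^3)$. For large $n$ this forces $\Delta>1$, which proves the claim. ∎

### 3.3 Upper Bound on the Shortfall

Our algorithm keeps a hidden running sum and repeatedly announces which interval contains a noisy version of it. After each announcement, it moves the hidden sum into that interval. This update allows any number of announcements under a single privacy budget.

Charging a record mainly for comparisons near a threshold is in the spirit of the sparse vector technique [8, 14]. The dyadic schedule below recalls private continual counting [7, 5].

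Let $L$ be a standard logistic variable. For an interval $I=(l,h]$, possibly with one infinite endpoint, put
$$a_-(w)=\log(1+e^{l-w}),\qquad a_+(w)=\log(1+e^{w-h}),$$
and define
$$\lambda_I(w)=\Pr(w+L\in I)=(1-e^{l-h})\,e^{-a_-(w)-a_+(w)},\qquad\psi_I(w)=w+a_-(w)-a_+(w).$$

**Lemma 3.2.** *The map $\psi_I$ is increasing and takes values in $I$. For all $w,w'$,*
$$|\psi_I(w)-w|\le-\log\lambda_I(w), \tag{5}$$
$$|\log\lambda_I(w)-\log\lambda_I(w')|+|\psi_I(w)-\psi_I(w')|\le|w-w'|. \tag{6}$$

*Proof.* Differentiation gives $\psi_I'=\lambda_I>0$, and $\psi_I$ has limits $l$ at $-\infty$ and $h$ at $+\infty$. Inequality (5) follows from $a_\pm\ge0$. For (6), note that $a_-'\le0\le a_+'$. Hence $|(\log\lambda_I)'|\le a_+'-a_-'=1-\psi_I'$, and we integrate. ∎

> **Algorithm 1: Private tracking e-process**
>
> Run epochs $k=0,1,2,\dots$. Epoch $k$ uses the next $8^k$ records, indexed locally by $t=1,\dots,8^k$.
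>
> In epoch $k$, set $W_0=0$ and $\Delta=12(1+\varepsilon)2^k$. The *depth* $j(t)$ is the least $j\in\{0,\dots,2k\}$ such that $2^{2k-j}$ divides $t$. Define
> $$r_j=(3-2^{-j/4})\Delta,\qquad\nu_j(\pm1)=\tfrac13\,4^{-j},\qquad\nu_j(0)=1-\tfrac23\,4^{-j}.$$
> At time $t$, with $j=j(t)$:
>
> 1. Set $W_t^-=W_{t-1}+s(x_t)-\mu$, and draw a fresh logistic variable $L_t$.
> 2. Release $o_t=-1$, $0$ or $1$ according as $W_t^-+L_t$ lies in $(-\infty,-r_j]$, $(-r_j,r_j]$ or $(r_j,\infty)$. Call this interval $I_t$.
> 3. Set $W_t=\psi_{I_t}(W_t^-)-2\Delta o_t$.
> 4. Set $\widehat S_t=t\mu+2\Delta\sum_{u\le t}o_u$ and $\nu(o_{1:t})=\prod_{u\le t}\nu_{j(u)}(o_u)$.
> 5. Report $e_t=\exp(\widehat S_t-3\Delta)\,\nu(o_{1:t})$, multiplied by the last value of $e_t$ in each earlier epoch.

**Theorem 3.3.** *For all $\mathbb P,\mathbb Q$ and $\varepsilon>0$, Algorithm 1 reports an $\varepsilon$-DP e-process $(E_t)$. There is an absolute constant $C$ such that every stopping time $\tau$ with $\mathbb E\tau<\infty$ satisfies*
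$$\mathbb E\log E_\tau\ge\mu\,\mathbb E\tau-C(1+\varepsilon)(\mathbb E\tau)^{1/3}.$$
*The stopping rule may depend on the raw data and noise seen so far.*

*Proof.* Until the last step, we work within epoch $k$ and use local time, also for $S_t$. Given the data, the probability of the outputs $o_{1:t}$ is $\mathcal L_t=\prod_{u\le t}\lambda_{I_u}(W_u^-)$.

**Privacy.** Fix the outputs, and consider two datasets that differ only at time $i$. Let $d_t$ be the distance between their values of $W_t^-$. Then $d_t=0$ for $t<i$, and $d_i\le\varepsilon$. By (6), the privacy loss at any time $t\ge i$ is at most $d_t-d_{t+1}$. These bounds telescope to at most $\varepsilon$. Other epochs are unaffected.

**The state stays bounded.** We claim that, for all data and all outputs,
$$|W_t|\le r_{j(t)}\le3\Delta,\qquad\text{and}\qquad|W_t|\le2\Delta\ \text{ whenever }o_t\ne0. \tag{7}$$
By induction, $|W_t^-|\le3\Delta+\varepsilon$. If $o_t=0$, Lemma 3.2 gives (7). If $o_t=1$, then
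$$\psi_{I_t}(W_t^-)=\log\big(e^{W_t^-}+e^{r_{j(t)}}\big)\in[2\Delta,\,3\Delta+\varepsilon+\log2].$$
So $0\le W_t\le2\Delta\le r_{j(t)}$. The case $o_t=-1$ is symmetric.

Unrolling the recursion gives $W_t=S_t-\widehat S_t+\sum_{u\le t}(\psi_{I_u}(W_u^-)-W_u^-)$. By (5) and (7),
$$|S_t-\widehat S_t|\le3\Delta-\log\mathcal L_t. \tag{8}$$

**Validity.** Inequality (8) implies $\mathcal L_t\le\exp(S_t-\widehat S_t+3\Delta)$. Since $\mathbb E^{\mathbb P}e^{S_t}=1$, the null probability of the outputs satisfies $P(o_{1:t})\le\exp(3\Delta-\widehat S_t)$. Hence $e_t\le\nu(o_{1:t})/P(o_{1:t})$.

The right side is a test martingale under the null. Epochs are independent, so the product of these ratios across epochs is a test martingale dominating $(E_t)$.

**The outputs are cheap to encode.** Let $t$ have depth $j\ge1$. Then $t'=t-2^{2k-j}$ is either zero or has smaller depth, so $|W_{t'}|\le r_{j-1}$.

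For a symmetric interval, $\psi_I$ is odd, increasing and 1-Lipschitz. Together with (7), this gives $\pm W_u\le\max\{\pm W_u^-,r_{j-1}\}$ for every $u$. Induction from $t'$ yields
$$|W_t^-|\le r_{j-1}+\max_{t'\le u<t}\Big|\sum_{i=u+1}^t(s(X_i)-\mu)\Big|.$$
Put $z=(1+\varepsilon)2^{k-j/4}$. Since $2^{1/4}-1>1/6$, we have $r_j-r_{j-1}\ge2z$. So $o_t\ne0$ requires either the maximum above or $|L_t|$ to be at least $z$. Fact A.2 applied to the reversed sums, the logistic tail bound, and $j\le2k$ give
$$\Pr(o_t\ne0)\le2e^{-2\cdot2^{j/2}}+2e^{-z}\le4e^{-2^{j/4}}.$$
The final bound also holds for $j=0$, where it exceeds one.

At most $2^{k+j}$ times in the epoch have depth $j$, and $-\log\nu_j(0)\le2\cdot4^{-j}$. With $T=8^k$, it follows that
$$\mathbb E[-\log\nu(o_{1:T})]\le2^k\sum_{j\ge0}2^j\Big(2\cdot4^{-j}+4e^{-2^{j/4}}\log(3\cdot4^j)\Big)=C_1\,2^k,$$
where $C_1$ is an absolute constant.

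**Stopping times.** By (8), at every time in the epoch,
$$S_t-\log e_t\le R_k:=6\Delta-\log\mathcal L_T-\log\nu(o_{1:T}).$$
Conditionally on the data, nonnegativity of KL divergence gives $\mathbb E[-\log\mathcal L_T]\le\mathbb E[-\log\nu(o_{1:T})]$. Therefore $\mathbb ER_k\le C_2(1+\varepsilon)2^k$ for an absolute constant $C_2$.

Now return to global time. Epoch $k$ begins after $n_k=(8^k-1)/7$ records, and $R_k\ge0$ is independent of the event $\{\tau>n_k\}$. Hence
$$\mathbb E[S_\tau-\log E_\tau]\le C_2(1+\varepsilon)\,\mathbb E\sum_{k:\,n_k<\tau}2^k\le4C_2(1+\varepsilon)\,\mathbb E[\tau^{1/3}].$$
Wald's identity and Jensen's inequality complete the proof. ∎

**Corollary 3.4.** *If clipping is active, the infimum over $\varepsilon$-DP e-processes of $\max_{t\le n}(t\mu-\mathbb E\log E_t)$ is $\Theta(n^{1/3})$.*

## 4 Conclusion

When clipping is active, the optimal private e-power at a fixed sample size lies $\frac12\log n+O(1)$ below $n\mu$. In the absence of ties, we have also identified the constant term. Requiring one e-process to serve all sample sizes raises the shortfall to order $n^{1/3}$.

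Three questions remain open. With ties, Theorem 2.1 leaves a bounded gap of $\frac12\log(\bar v/v)$. When $\mathbb Q(A)=0$, Proposition 2.6 and Theorem 3.3 still hold, but we have not classified the optimal shortfall. Finally, we do not know the best constant in Corollary 3.4, and Algorithm 1 has not been tuned for small samples.

## Appendix A: Standard Facts

**Fact A.1 (Group privacy).** If $\mathcal M$ is $\varepsilon$-DP and $x,x'$ differ in $k$ entries, then $\mathbb Ef(\mathcal M(x))\le e^{k\varepsilon}\,\mathbb Ef(\mathcal M(x'))$ for every measurable $f\ge0$.

**Fact A.2 (Hoeffding's maximal inequality).** If $\zeta_1,\dots,\zeta_m$ are independent and centered, and each lies in an interval of length $b$, then
$$\Pr\Big(\max_{u\le m}\Big|\sum_{i\le u}\zeta_i\Big|\ge z\Big)\le2e^{-2z^2/(mb^2)}.$$

**Fact A.3 (Binomial entropy).** For fixed $\theta\in(0,1)$, the entropy of $\mathrm{Bin}(N,\theta)$ is $\frac12\log(2\pi eN\theta(1-\theta))+o(1)$ as $N\to\infty$.

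**Fact A.4 (Wald's identity).** Let $(\zeta_t)$ be bounded, identically distributed and adapted, with each $\zeta_t$ independent of the past. Then $\mathbb E\sum_{t\le\tau}\zeta_t=\mathbb E\tau\cdot\mathbb E\zeta_1$ for every integrable stopping time $\tau$.

## Appendix B: Deferred Proofs

### B.1 Proof of Lemma 2.7

The variable $\log(2/\varepsilon)+\mathrm{Lap}(1)$ is admissible, and (N2) bounds $\mathbb EZ_+$ uniformly. So $\kappa$ is finite. Take an admissible $Z_0$ with $\mathbb EZ_0\ge\kappa-\eta/2$.

For $0<h<\min\{1,\varepsilon\}$, define
$$g_1(z)=\frac{\Pr(z\le Z_0\le z+h)}h,\qquad g_2(z)=C\sup_u\Pr(u\le Z_0\le u+\varepsilon)\,e^{-|z-u|}.$$
The function $g_1$ is the density of $Z_0$ minus an independent uniform variable on $[0,h]$. It is admissible and satisfies $g_1(z+d)\le e^\varepsilon g_1(z)$ for all $z$ and all $d\in D$.

The supremum defining $g_2$ is positive and at most $e^\varepsilon\,\mathbb Ee^{-|z-Z_0|}$. We can therefore choose $C$, independently of $h$, so that $g_2$ is a probability density with a finite mean. Its definition and (N2) give
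$$g_2(z+d)\le e^{|d|}g_2(z),\qquad e^zg_2(z)\le2C,\qquad g_1\le\frac{g_2}{Ch}.$$

Put $g=(1-h)g_1+hg_2$. Then $g\le C'g_2$ for a finite $C'$. For $d\in D$,
$$g(z+d)\le e^\varepsilon g(z)-h\big(e^\varepsilon-e^{|d|}\big)g_2(z)\le\Big[e^\varepsilon-\frac h{C'}\big(e^\varepsilon-e^{|d|}\big)\Big]g(z).$$
This proves both required properties.

The density $g$ satisfies (N2) with $1+2C\varepsilon h$ in place of $1$. Shifting it left by $\log(1+2C\varepsilon h)$ restores (N2). The resulting mean is $\mathbb EZ_0-O(h)$, so any small enough $h$ works. ∎

### B.2 Proof of Proposition 2.2

Enlarging $D$ can only decrease $\kappa$, so it suffices to treat the two extreme cases. We may restrict attention to integrable $Z$. Write $r=e^{-\varepsilon}$ and $\omega=\varepsilon r/(1-r)\in(0,1)$.

**The case $D=\{0,\pm\varepsilon\}$.** Let $\Pr(G=j)=\tanh(\varepsilon/2)\,r^{|j|}$ for $j\in\mathbb Z$. Then $\kappa_++\varepsilon G$ is admissible and has mean $\kappa_+$.

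Conversely, let $Z$ be admissible, and put $t=\kappa_+-1+\omega$. Define measures on $(0,\varepsilon]$ by $g_j(I)=\Pr(Z-t-j\varepsilon\in I)$. Then
$$\mathbb EZ-\kappa_++1=\sum_{j\in\mathbb Z}\int(u+j\varepsilon+\omega)\,g_j(du).$$

Let $a_j(u)=(u+j\varepsilon)/(1-r)$, so that $u+j\varepsilon+\omega=a_j-ra_{j-1}$. Summation by parts shows that the terms with $j\le0$ total
$$\int a_0\,dg_0+\sum_{j<0}\int a_j\,d(g_j-rg_{j+1})\le\int a_0\,dg_0.$$
The inequality holds because $a_j\le0$ for $j<0$, while $g_j\ge rg_{j+1}$ by (N1).

Again by (N1), the measures $r^{-j}g_j$ increase to a limit $\bar g$. By (N2), $\int e^{t+u}\,\bar g(du)\le1$. Using $g_j\le r^j\bar g$ for $j\ge0$ and then $z\le e^{z-1}$,
$$\mathbb EZ-\kappa_++1\le\int\Big[\frac u{1-r}+\sum_{j\ge1}(u+j\varepsilon+\omega)r^j\Big]\bar g(du)=\frac{1+r}{1-r}\int(u+\omega)\,\bar g(du)\le e^{\kappa_++\omega-1-t}=1.$$
Thus $\mathbb EZ\le\kappa_+$.

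**The case $D=[-\varepsilon,\varepsilon]$.** Call a positive function $f$ *regular* if $f(z+d)\le e^\varepsilon f(z)$ for all $z$ and all $|d|\le\varepsilon$. For regular $f$, the integral $\int_t^{t+\varepsilon}e^zf(z)\,dz$ is nondecreasing in $t$. Denote its limit by $\alpha(f)$. A regular probability density is admissible exactly when $\alpha(f)\le1$. Write $\operatorname{mean}(f)$ for the mean of $f/\|f\|_1$.

For $w\ge0$ and $b\in\mathbb R$, consider the staircase
$$f_{w,b}(z)=r^{\lceil\operatorname{dist}(z,[b-w,b])/\varepsilon\rceil}.$$
It is regular, with mass $w+2\omega$, mean $b-w/2$ and $\alpha(f_{w,b})=(1-r)e^b$. Maximizing $\log(w+2\omega)-w/2$ shows that every staircase satisfies
$$\operatorname{mean}(f)\le\kappa_-+\log\frac{\alpha(f)}{\|f\|_1}, \tag{9}$$
with equality when $w=2-2\omega$. Normalizing this staircase, and choosing $b$ so that (N2) is tight, gives $\kappa\ge\kappa_-$.

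Next we prove (9) for a regular $f$ that takes values in a geometric progression of ratio $e^\varepsilon$ and has $\alpha(f)$ and $\int(1+|z|)f(z)\,dz$ finite. Regularity and integrability make $f$ bounded, so it attains its maximum. Rescale so that the maximum is $1$. Regularity then gives $\|f\|_1\ge2\omega$.

Let $\bar f(z)=\lim_{j\to\infty}e^{j\varepsilon}f(z+j\varepsilon)\ge f(z)$. This function is regular, and it is finite because $\alpha(f)<\infty$. Its values are integer powers of $r$, and $\bar f(z+\varepsilon)=r\bar f(z)$. It is also nonincreasing, since for $z<z'\le z+\varepsilon$,
$$\bar f(z')=r\bar f(z'-\varepsilon)\le\bar f(z).$$
Hence $\bar f(z)=r^{\lceil(z-b)/\varepsilon\rceil}$ almost everywhere, for some $b$.

Put $w=\|f\|_1-2\omega$. Then $f$ and $f_{w,b}$ have the same mass and the same value of $\alpha$. Also, $f\le f_{w,b}$ almost everywhere on $[b-w,\infty)$.

Suppose that $f(z_1)>f_{w,b}(z_1)$ at some $z_1<b-w$. The ratio is then at least $e^\varepsilon$, so for every $z<z_1$,
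$$f(z)\ge r^{\lceil(z_1-z)/\varepsilon\rceil-1}f_{w,b}(z_1)\ge f_{w,b}(z).$$
Thus $f-f_{w,b}$ has integral zero and, up to a null set, changes sign at most once, from positive to negative. Therefore $\operatorname{mean}(f)\le\operatorname{mean}(f_{w,b})$, and (9) holds for $f$.

Finally, let $g$ be the regular admissible density supplied by Lemma 2.7. For $u\in[0,1]$, put
$$f_u=\exp\big(\varepsilon\lfloor\varepsilon^{-1}\log g+u\rfloor-\varepsilon u\big).$$
Each $f_u$ is regular, is at most $g$, and takes values in a geometric progression of ratio $e^\varepsilon$. So (9) applies to it. Moreover, $\int_0^1f_u\,du=Cg$ with $C=\int_0^1e^{-\varepsilon u}\,du$.

Average (9) over $u$ with weights $\|f_u\|_1/C$. Jensen's inequality and monotone convergence give
$$\operatorname{mean}(g)\le\kappa_-+\log\int_0^1\frac{\alpha(f_u)}C\,du=\kappa_-+\log\alpha(g)\le\kappa_-.$$
Since $\operatorname{mean}(g)\ge\kappa-\eta$ and $\eta>0$ is arbitrary, $\kappa=\kappa_-$. ∎
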